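# Off-Policy Evaluation with a Weight Class and a Value Class Costs the Geometric Mean of Their Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of minimax weight learning (MWL) and minimax Q-function learning (MQL) (Uehara, Huang and Jiang, 2020) can be improved. We assume that the value class contains the Q-function and that some member of the weight class has zero loss against the value class. The results are:

(1) A cross-sample form of MWL and MQL whose sample complexity scales with the *geometric mean* of the two class dimensions. Existing bounds scale with their sum.

(2) A lower bound for all estimators. It matches up to constants when either class is finite, and up to a logarithmic factor in general. It includes the dependence on the horizon and on the range of the weights.

(3) A transposition principle that exchanges weights and value functions in the hard instances, which gives a statistical form to the duality between MWL and MQL.

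## 1 Introduction

Off-policy evaluation (OPE) asks for the return of a target policy, given transitions drawn from some other distribution. Marginalized importance sampling (Liu et al., 2018) approaches this task with two function classes: a class $\mathcal W$ of weights and a class $\mathcal F$ of value functions.

Uehara, Huang and Jiang (2020), henceforth UHJ, showed that either class can act as the discriminator for the other. They also observed that $\mathcal W$ need not contain the true density ratio. Any weight with zero loss against $\mathcal F$ is enough. Their bound pays for the sum of the complexities of the two classes.

We show that the sum is optimal for finite classes and polynomially loose for linear ones. Suppose $\mathcal W$ is covered by $N_W$ subspaces of dimension $d_W$, and $\mathcal F$ by $N_F$ subspaces of dimension $d_F$. Put $\ell=\log(N_WN_F)$, and let $C_w$ bound the weights. For small $\varepsilon$, the number of samples needed for accuracy $\varepsilon$ is

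$$
\frac{C_w^2}{(1-\gamma)^2\varepsilon^2}\sqrt{(d_W+\ell)(d_F+\ell)} .
$$

This is exact up to constants when $\ell\ge\min(d_W,d_F)$, and up to a factor $\log^{3/2}\min(d_W,d_F)$ otherwise. The argument has three parts.

- (Section 4) We attain this rate by learning over the class of smaller dimension, using the other class as the discriminator, and evaluating a kernel loss across independent samples.
- (Section 5) We embed a family of bilinear estimation problems, closed under transposition, into OPE.
- (Section 6) We construct three hard bilinear problems. Together with their transposes they account for every term of the rate.

## 2 Preliminaries

We consider a discounted MDP with finite but arbitrarily large state and action spaces, and with rewards in $[0,1]$. The discount $\gamma$, the initial distribution $d_0$ and the target policy $\pi_e$ are known. Write $H=1/(1-\gamma)$ and $f(s,\pi_e)=\mathrm E_{a\sim\pi_e(s)}f(s,a)$, and let $Q$ be the Q-function of $\pi_e$.

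The data are $n$ i.i.d. transitions $z=(s,a,r,s')$, with $(s,a)$ drawn from an unknown distribution $\mu$. Following UHJ, define

$$
\begin{aligned}
R_{\rm w}[w]&=\mathrm E[w(s,a)r], \qquad R_{\rm q}[f]=(1-\gamma)\mathrm E_{d_0}[f(s,\pi_e)],\\
L_{\rm w}(w,f)&=\mathrm E[w(s,a)\{\gamma f(s',\pi_e)-f(s,a)\}]+R_{\rm q}[f],\\
L_{\rm q}(f,w)&=\mathrm E[w(s,a)\{r+\gamma f(s',\pi_e)-f(s,a)\}].
\end{aligned}
$$

The target is the normalized return $R=R_{\rm q}[Q]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Assumption 1 (Relaxed realizability).** Every $w\in\mathcal W$ has $\|w\|_\infty\le C_w$, and every $f\in\mathcal F$ has $\|f\|_\infty\le H$. Moreover $Q\in\mathcal F$, and some $w^*\in\mathcal W$ satisfies $L_{\rm w}(w^*,f)=0$ for all $f\in\mathcal F$.

Under this assumption the approximation term in UHJ's Theorems 2 and 9(1) vanishes; see also their Example 1. We call $w^*$ an *effective weight*. Since $R_{\rm w}[w]+L_{\rm w}(w,f)=R_{\rm q}[f]+L_{\rm q}(f,w)$ and $L_{\rm q}(Q,\cdot)=0$, all $w\in\mathcal W$ and $f\in\mathcal F$ satisfy

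$$
R-R_{\rm w}[w]=L_{\rm w}(w,Q),\qquad R-R_{\rm q}[f]=L_{\rm q}(f,w^*). \tag{1}
$$

**Size of a class.** A class has *size* $(N,d)$ if it lies in a union of $N$ linear subspaces of dimension at most $d$, where $N,d\ge1$. This covers finite classes ($d=1$), linear classes ($N=1$) and sparse linear classes. Throughout, $\mathcal W$ and $\mathcal F$ have sizes $(N_W,d_W)$ and $(N_F,d_F)$, and $D=\max(d_W,d_F)$. Without loss of generality both classes are closed.

**Minimax error.** Fix $\gamma$, $C_w$ and the sizes. Call $\varepsilon$ achievable if, for every choice of the known objects, including $\mathcal W$ and $\mathcal F$, some estimator is within $\varepsilon$ of $R$ with probability at least $3/4$ whenever Assumption 1 holds. Let $\mathcal E_n$ be the infimum of the achievable values.

## 3 Overview of OPE Guarantees

| $\mathcal W$ | $\mathcal F$ | UHJ, Theorem 9 | This paper | Tight up to |
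|---|---|---|---|---|
| finite | finite | $\log N_W+\log N_F$ | $\log N_W+\log N_F$ | constants |
| linear | finite | $d_W+\log N_F$ | $\sqrt{d_W\log N_F}+\log N_F$ | constants |
| finite | linear | $\log N_W+d_F$ | $\sqrt{d_F\log N_W}+\log N_W$ | constants |
| linear | linear | $d_W+d_F$ | $\sqrt{d_Wd_F}$ | $\log^{3/2}\min(d_W,d_F)$ |

*Table 1: Sample complexity under Assumption 1 for small $\varepsilon$, in units of $C_w^2H^2/\varepsilon^2$.*

**Two classes.** UHJ bound the error by the Rademacher complexity of a product class. For our classes this gives $C_wH\sqrt{(d_W+d_F+\ell)/n}$. Uehara et al. (2021) refine that analysis and obtain faster rates under additional completeness conditions. Jiang and Xie (2025) survey the area and discuss effective weights.

**True density ratios.** Van der Laan and Kallus (2026) show that, under regularity conditions, realizability of the true ratio removes the need for a value class. Our lower bound shows that effective weights behave differently. Even with two candidate weights, the price $\log N_F$ must be paid.

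**Dimension-free bounds.** Amortila et al. (2026) analyze LSTDQ, the case in which both classes are the same linear space. Their population bound has a dimension-free leading term, after a burn-in that depends on the conditioning of the LSTD matrix. Li and Jiang (2026) give a finite-horizon, data-dependent bound with no $\log N_F$ term. Neither result is a dimension-free guarantee that holds uniformly under Assumption 1.

**Lower bounds.** Duan and Wang (2020) treat MDPs with linear structure. Amortila, Jiang and Xie (2020) and Foster et al. (2022) prove hardness under value realizability with no weight class. We know of no earlier lower bound that tracks the sizes of both classes.

## 4 Cross-Sample MWL and MQL

**Derivation.** Up to the factor $2C_wH$, both losses have the form

$$
\mathcal L(\theta,\varphi)=c(\varphi)+\mathrm E[\theta(z)\varphi(z)],\qquad \|\theta\|_\infty,\|\varphi\|_\infty\le1 .
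$$

Here $\theta\in\Theta$ is the hypothesis, $\varphi\in\Phi$ is the discriminator, and $c$ is a known linear functional. We let the class of larger dimension discriminate.

- If $d_F\le d_W$, use MQL. Take $\theta=\{r+\gamma f(s',\pi_e)-f(s,a)\}/(2H)$, $\varphi=w/C_w$ and $c=0$.
- If $d_W<d_F$, use MWL. Take $\theta=w/C_w$, $\varphi=\{\gamma f(s',\pi_e)-f(s,a)\}/(2H)$ and $c(\varphi)=R_{\rm q}[f]/(2C_wH)$. The map $f\mapsto\varphi$ is injective because $\gamma<1$, so $c$ is well defined.

Cover $\Phi$ by $N$ subspaces $V$ of dimension at most $D$, each spanned by members of $\Phi$. Here $N=N_W$ for MQL and $N=N_F$ for MWL. By the theorem of Kiefer and Wolfowitz (1960), each $V$ admits a distribution $\nu$ on triples $(s,a,s')$ such that

$$
\|\varphi\|_\infty^2\le D\,\mathrm E_\nu[\varphi^2]\quad\text{for all }\varphi\in V. \tag{2}
$$

Split the data into four folds of size $n'=\lfloor n/4\rfloor$, with empirical means $\mathrm E_0,\dots,\mathrm E_3$. Give $V$ the inner product

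$$
\langle\varphi,\varphi'\rangle_V=\mathrm E_\nu[\varphi\varphi']+\mathrm E_0[\varphi\varphi'] .
$$

For $j=1,2$, let $g_j^V(\theta)\in V$ represent the functional $\varphi\mapsto c(\varphi)+\mathrm E_j[\theta\varphi]$ in this inner product. Define

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_V\ \big\langle g_1^V(\theta),\,g_2^V(\theta)\big\rangle_V . \tag{3}
$$

Let $\hat f$ or $\hat w$ be the function corresponding to $\hat\theta$. The estimate is $\hat R=R_{\rm q}[\hat f]$ for MQL and $\hat R=\mathrm E_3[\hat w r]$ for MWL.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds. Suppose Assumption 1 holds, $\delta\in(0,1)$ and $n\ge c_0D\log(2DN/\delta)$. Put $t=\ell+\log(18/\delta)$. Then with probability at least $1-\delta$,*

$$
|\hat R-R|\lesssim\frac{C_w}{1-\gamma}\cdot\frac{[(d_W+t)(d_F+t)]^{1/4}}{\sqrt n}.
$$

Proofs are in the appendices. We make two comments.

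1. The dominant noise in (3) is the inner product of two independent errors. Take linear classes, with hypothesis dimension $d$. The first error has norm about $\sqrt{D/n}$, but as $\theta$ varies it stays in a $d$-dimensional subspace. On that subspace the second error has norm only about $\sqrt{d/n}$. Their product is the geometric mean.
2. Neither the bound nor the requirement on $n$ involves a condition number. The moment equations need not identify $Q$ or $w^*$.

### 4.1 Case Study

The original MQL does not attain this rate.

**Example 1.** Let $\gamma=1/2$, with a single action. Let $\mu=d_0$ be uniform on $D\le n$ states with reward $1/2$. Each of them moves with equal probability to one of two absorbing states, which have rewards $0$ and $1$. Let $\mathcal W$ consist of all functions bounded by $1$ and supported on the $D$ states. Let $\mathcal F=\{Q,f_1\}$, where $f_1\equiv1+2\varepsilon$ and $\varepsilon=\frac18\sqrt{D/n}$. The weight equal to $1$ on the $D$ states is effective.

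The temporal-difference error of $f_1$ is always $-\varepsilon$, so its largest empirical MQL loss over $\mathcal W$ is $\varepsilon$. The temporal-difference error of $Q$ is a fair sign times $1/2$. Its largest loss is therefore $\frac1{2n}\sum_s|S_s|$, where $S_s$ is the sum of the signs seen at state $s$.

We have $\mathrm ES_s^2=n/D$ and $\mathrm ES_s^4\le4(n/D)^2$, so Hölder's inequality gives $\mathrm E|S_s|\ge\frac12\sqrt{n/D}$. The loss of $Q$ thus has mean at least $2\varepsilon$. By McDiarmid's inequality it exceeds $\varepsilon$ with probability at least $1-e^{-D/32}$. MQL then selects $f_1$ and errs by $\frac18\sqrt{D/n}$. Once $n$ is a large enough multiple of $D\log D$, Theorem 1 gives error $O(D^{1/4}/\sqrt n)$.

### 4.2 Connections to related work

For MQL, the objective (3) is a kernel Bellman loss (Feng, Li and Liu, 2019; UHJ, Lemma 6) with a whitened kernel and only cross-fold pairs. Removing own-observation terms is the idea behind split-sample instrumental variables (Angrist and Krueger, 1995). With a fixed number of regressors, square-root dependence on the number of instruments is known in econometrics (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Theorem 1 gives a finite-sample bound in which both dimensions may grow.

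## 5 Duality through Bilinear Problems

Assumption 1 treats the two classes differently. The function $Q$ solves the Bellman equation at every state, while $w^*$ only has to pass the tests in $\mathcal F$. We now describe a symmetric problem that sits inside this asymmetric one.

A *bilinear problem* has known finite sets of rows $u\in\mathcal U$ and columns $v\in\mathcal V$, a known distribution $\rho$ on pairs $(u,v)$, and known functions $h(u)$ and $h'(v)$. It comes with a family of *instances*. An instance is a triple of $[-1,1]$-valued functions $m(u,v)$, $\alpha(u)$, $\beta(v)$ satisfying

$$
\mathrm E_\rho[m\beta\mid u]=h(u),\qquad \mathrm E_\rho[m\alpha\mid v]=h'(v). \tag{4}
$$

An observation consists of $(u,v)\sim\rho$ and a sign $y\in\{\pm1\}$ with mean $m(u,v)$. The quantity to estimate is

$$
J=\mathrm E_\rho[\alpha m\beta]=\mathrm E_\rho[\alpha h]=\mathrm E_\rho[\beta h'].
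$$

The *transpose* exchanges $(\mathcal U,h,\alpha)$ with $(\mathcal V,h',\beta)$. It has the same observations and the same $J$, so it is exactly as hard.

**Lemma 2 (Embedding).** *Let $\gamma\ge1/2$, $C_w\ge8$ and $\kappa=C_wH/4$. Fix $n$ and a bilinear problem with $\|h\|_\infty,\|h'\|_\infty\le1/\kappa$. There are fixed $\mu$ and $d_0$, fixed affine maps $\alpha\mapsto w_\alpha$ and $\beta\mapsto f_\beta$, and for each instance a random single-action MDP, such that:*

1. *Assumption 1 holds for $\mathcal W=\{w_\alpha\}$ and $\mathcal F=\{f_\beta\}$, where $\alpha$ and $\beta$ range over the family.*
2. *$R=\frac12+\frac14\gamma^2\kappa J$.*
3. *The discounted occupancy of the target policy is at most $6\mu$.*
4. *A randomized map, which does not depend on the instance, turns $n$ observations into $n$ transitions. Their law is within total variation $0.01$ of the data law, averaged over the random MDP.*

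Applying the lemma to a problem and to its transpose gives two OPE lower bounds, with the roles of the two classes exchanged.

## 6 Lower Bound on the Sample Complexity

**Theorem 3.** *Let $\gamma\ge1/2$, $C_w\ge8$, $d_W,d_F\ge4$ and $n\ge D\log D$. Then*

$$
\mathcal E_n\gtrsim\min\Big\{1,\ \frac{C_w}{1-\gamma}\sqrt{\frac{\Gamma}{n}}\Big\},\qquad
\Gamma=\ell+\sqrt{(d_W+d_F)\,\ell}+\frac{\sqrt{d_Wd_F}}{\log^{3/2}\min(d_W,d_F)} .
$$

*For each of the first three rows of Table 1, the same bound holds for classes of the listed types, with $\Gamma$ equal to the entry in the fourth column, provided the cardinalities and linear dimensions are at least $4$. All these bounds hold even if $\mu$ is known and the true density ratio is at most $6$.*

To compare with Theorem 1, note that $\sqrt{(d_W+\ell)(d_F+\ell)}\le\ell+\sqrt{(d_W+d_F)\ell}+\sqrt{d_Wd_F}$. When $\ell\ge\min(d_W,d_F)$, the last term is at most the middle one, so no logarithm is lost.

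### 6.1 Case Studies

The three hard problems share one template. Draw independently and uniformly a *side* $\sigma\in\{\pm1\}$, a *cell* $i\in[k]$, features $\zeta\in\{\pm1\}^N$ and a fair coin. The column is always as in Table 2. On heads the row is a special *anchor* $\star$, and on tails it is as in Table 2. Set

$$
m(\star,v)=\varepsilon,\qquad h(u)=\tfrac{\varepsilon}{4}\mathbf 1\{u=\star\},\qquad h'(v)=\tfrac{\varepsilon}{4}\sigma .
$$

An instance has a hidden side $\sigma^*$ and hidden signs $\tau=\tau_{\sigma,i}$. It also has either a hidden index $j\in[N]$ or a hidden amplitude $x\ge1$. We set $\alpha(\star)=\sigma^*/2$. We set $\alpha=0$ on the other rows of side $\sigma^*$, and $\beta=0$ on the columns of side $-\sigma^*$. Table 2 gives the remaining values.

| | Row | Column | $m$ on $\sigma^*$ | $m$ on $-\sigma^*$ | $\alpha$ on $-\sigma^*$ | $\beta$ on $\sigma^*$ |
|---|---|---|---|---|---|---|
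| A | $(\sigma,i,\zeta)$ | $\sigma$ | $0$ | $\varepsilon\tau\zeta_j$ | $-\sigma^*\tau\zeta_j$ | $1/2$ |
| B | $(\sigma,i)$ | $(\sigma,\zeta)$ | $\varepsilon\tau(1+\zeta_j)$ | $\varepsilon\tau$ | $-\sigma^*\tau$ | $(1-\zeta_j)/2$ |
| C | $(\sigma,i)$ | $\sigma$ | $0$ | $\varepsilon x\tau$ | $-\sigma^*\tau/x$ | $1/2$ |

*Table 2: Three hard bilinear problems.*

In each case $\mathrm E\beta=1/4$. Away from the anchor, $m\beta=0$ and $m\alpha=-\sigma^*\varepsilon\mathbf 1\{\sigma\ne\sigma^*\}$. This gives the first equation of (4). The second holds because

$$
\mathrm E[m\alpha\mid v]=\tfrac14\sigma^*\varepsilon-\tfrac12\sigma^*\varepsilon\mathbf 1\{\sigma\ne\sigma^*\}=\tfrac14\sigma\varepsilon .
$$

Hence $J=\sigma^*\varepsilon/16$.

In OPE terms, the learner must decide which side holds a value function with no Bellman error. Problem A hides the weight that would expose the wrong side. Problem B hides the correct value function among $N$ candidates.

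**Lemma 4.** *In Problem A or B, draw $\tau$ and $j$ uniformly. Suppose $\varepsilon\le1/2$ and*

$$
n\varepsilon^2\le\tfrac1{2000}\max\big\{\log(eN),\sqrt{k\log(eN)}\big\}.
$$

*Then the laws of $n$ observations under $\sigma^*=1$ and $\sigma^*=-1$ are within total variation $1/8$.*

For two linear classes we use $d$ copies of Problem C, each with its own $(\sigma^*,\tau,x)$. A uniform copy index is attached to both the row and the column. Then (4) still holds, and $J$ is $\varepsilon/16$ times the average of the $d$ hidden sides. A few copies with large amplitudes can conceal which side is in the majority.

**Lemma 5.** *Let $M=\lceil\log_2(8d)\rceil$. Suppose $n\ge d\sqrt{kM}$ and $n\varepsilon^2\le d\sqrt k/(121M^{3/2})$. Then there are priors $\Pi_+$ and $\Pi_-$ on instances of this $d$-fold problem such that $\pm J\ge\varepsilon/32$ with $\Pi_\pm$-probability at least $0.96$, and the two laws of $n$ observations are within total variation $1/8$.*

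### 6.2 Connections to related work

Lemma 2 stores the unknown values in successor states that the data never leave from, as in Amortila, Jiang and Xie (2020). It keeps the true ratio bounded by means of a hidden subset of states, a device due to Foster et al. (2022). Lemma 4 uses the second-moment method for sign mixtures (Ingster and Suslina, 2003). Lemma 5 uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), in a Chebyshev form close to that of Wu and Yang (2019).

## 7 Discussions

**Choosing between MWL and MQL.** UHJ ask which of the two methods to use, and whether their symmetry can be made formal. For the worst-case rate, Theorems 1 and 3 give a rule: learn over the class of smaller dimension. The resulting rate is symmetric in the two classes.

**The role of the dynamics.** When $\gamma=0$, identity (1) gives $|R_{\rm q}[f]-R|\le C_w\|f-Q\|_{L^2(\mu)}$. Regression over $\mathcal F$ then has an error that does not depend on the size of $\mathcal W$. The unavoidable price of the weight class is therefore a sequential effect.

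**What is not settled.** When $\ell<\min(d_W,d_F)$, the two bounds on $\mathcal E_n$ may differ by a factor $\log^{3/4}\min(d_W,d_F)$. Theorem 1 does not cover approximation error or sample sizes below its threshold. Theorem 3 concerns i.i.d. transitions from a general $\mu$, which is UHJ's protocol, and makes no claim about trajectory data. Its hard weights have mean one and are nonnegative when $C_w=8$, but the linear dependence on large $C_w$ uses signed weights.

## A Proofs of Section 4 (Upper Bound)

**Proof of Theorem 1.** The class $\Theta$ is covered by subspaces $T$ of dimension at most $d:=\min(d_W,d_F)+1$, and there are at most $e^\ell$ pairs $(V,T)$. Let $\theta^*$ correspond to $Q$ for MQL and to $w^*$ for MWL. By Assumption 1 and linearity, $\mathcal L(\theta^*,\cdot)$ vanishes on every $V$.

*Step 1: norms.* On each $V$ put $|\varphi|_V^2=\mathrm E_\nu\varphi^2+\mathrm E\varphi^2$. We use the following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider $n'$ i.i.d. positive semidefinite matrices of order at most $D$, with mean $I$ and norm at most $b$. The eigenvalues of their average lie in $[1/2,2]$ except with probability $2De^{-n'/(8b)}$.

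By (2), the quadratic form $\varphi\mapsto\mathrm E_\nu\varphi^2+\varphi(z)^2$ is at most $(D+1)|\varphi|_V^2$, and its mean is $|\varphi|_V^2$. So for $c_0$ large, with probability at least $1-\delta/3$,

$$
\tfrac12|\varphi|_V^2\le\mathrm E_\nu\varphi^2+\mathrm E_j\varphi^2\le2|\varphi|_V^2\qquad\text{for all }V,\ \varphi\in V,\ j\in\{0,1,2\}. \tag{5}
$$

In particular $|\varphi|_V\le\sqrt2\|\varphi\|_V$, where $\|\cdot\|_V$ is the norm of the inner product in (3).

*Step 2: deviations on a subspace.* We use a self-normalized bound in the style of Bercu and Touati (2008). For bounded $X$ and real $\lambda$, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives

$$
\mathrm E\,e^{\lambda X-\lambda^2X^2/2}\le e^{\lambda\mathrm EX+\lambda^2\mathrm EX^2/2}.
$$

Apply Markov's inequality with $\lambda=\pm\sqrt{t'/n'}$. Except with probability $2e^{-t'}$,

$$
|(\mathrm E_j-\mathrm E)X|\le\big(1+\tfrac12\mathrm E_jX^2+\tfrac12\mathrm EX^2\big)\sqrt{t'/n'} .
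$$

Let $S\subseteq V$ be a subspace that is independent of fold $j$. Take $1/4$-nets of the unit balls of $(S,|\cdot|_V)$ and $(T,\|\cdot\|_\infty)$, with at most $9^{\dim S}$ and $9^d$ points. Apply the last display to $X=\theta\varphi$ for all pairs of net points, with $t'=3\dim S+3d+t$.

On the event (5), the bracket is at most $5/2$. The norm of a bilinear form is at most twice its maximum absolute value over two such nets. Hence on (5), outside an event of probability $2e^{-t}$,

$$
|(\mathrm E_j-\mathrm E)[\theta\varphi]|\le8\,\|\varphi\|_V\sqrt{(3\dim S+3d+t)/n'}\qquad\text{for all }\theta\in\Theta\cap T,\ \varphi\in S. \tag{6}
$$

*Step 3: the cross-sample loss.* Fix $(V,T)$ and drop the index $V$. Let $g(\theta)$ represent $\mathcal L(\theta,\cdot)$, and put $e_j=g_j-g$. Then $\langle e_j(\theta),\varphi\rangle=(\mathrm E_j-\mathrm E)[\theta\varphi]$. Use (6) three times:

- with $j=1$ and $S=V$;
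- with $j=1$ and $S=\operatorname{span}g(T)$, which depends only on fold 0;
- with $j=2$ and $S=\operatorname{span}g_1(T)$, which depends only on folds 0 and 1.

The maps $g$ and $g_1$ are affine, so the last two spaces have dimension at most $d+1$. Over all pairs $(V,T)$, the failure probability is at most $6e^{\ell-t}=\delta/3$. Set

$$
\eta=8\sqrt{(6d+3+t)/n'},\qquad \bar\eta=8\sqrt{(3D+6d+3+t)/n'} .
$$

For every $V$ and every $\theta\in\Theta$ we obtain $\|e_1\|\le\bar\eta$, $|\langle e_1,g\rangle|\le\eta\|g\|$ and $|\langle e_2,g_1\rangle|\le\eta\|g_1\|$. Therefore

$$
\big|\langle g_1,g_2\rangle-\|g\|^2\big|=\big|\langle e_1,g\rangle+\langle g_1,e_2\rangle\big|\le2\eta\|g\|+\eta\bar\eta .
$$

*Step 4: conclusion.* Since $g(\theta^*)=0$ for every $V$, the minimum in (3) is at most $\eta\bar\eta$. So for every $V$,

$$
\|g(\hat\theta)\|^2-2\eta\|g(\hat\theta)\|\le2\eta\bar\eta ,
$$

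which gives $\|g(\hat\theta)\|\le2\eta+\sqrt{2\eta\bar\eta}\le4\sqrt{\eta\bar\eta}$. Each $\varphi\in\Phi\cap V$ has $\|\varphi\|_V\le\sqrt2$. Thus $|\mathcal L(\hat\theta,\varphi)|\le6\sqrt{\eta\bar\eta}$ on all of $\Phi$.

By (1), the value $R_{\rm q}[\hat f]$ or $R_{\rm w}[\hat w]$ is within $12C_wH\sqrt{\eta\bar\eta}$ of $R$. For MWL, Hoeffding's inequality on fold 3 adds at most $C_w\sqrt{2\log(6/\delta)/n'}$, except with probability $\delta/3$. Both terms are of the claimed order, because $\eta\bar\eta\lesssim\sqrt{(d_W+t)(d_F+t)}/n$. ∎

## B Proofs of Section 5 (Duality)

**Proof of Lemma 2.** We first use rewards in $[-1,1]$ and rescale at the end.

*States.* The MDP has five kinds of states.

- *Leaves* $(v,y)\in\mathcal V\times\{\pm1\}$ are absorbing, with reward $y\beta(v)$.
- *Sinks* $\oplus$ and $\ominus$ are absorbing, with rewards $+1$ and $-1$.
- *Row states* $(u,e)\in\mathcal U\times\{\pm1\}$ have reward $-e\gamma Hh(u)$, which lies in $[-1,1]$ because $\kappa\ge H$. They draw $(v,y)$ from the observation law given $u$ and move to the leaf $(v,ey)$.
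- There are $3B$ *relays* with reward $0$, where $B=100n^2$. A uniformly random subset $G$ of $B$ relays is hidden.
- The *start* $s_0$ has reward $0$ and moves to a uniform element of $G$. The distribution $d_0$ is concentrated on $s_0$.

To define the moves of the relays, let $\lambda$ be the known distribution

$$
\lambda(\oplus)=\lambda(\ominus)=\tfrac14,\qquad\lambda(v,y)=\tfrac14\rho(v)\{1+y\kappa h'(v)\}.
$$

Its mean reward is $\frac\kappa2\mathrm E_\rho[h'\beta]=\frac{\kappa J}2\in[-\frac12,\frac12]$. Let $\lambda_1$ be the distribution on the two sinks with that same mean reward. It gives each sink mass at most $3/4$. So $\lambda_0=(3\lambda-\lambda_1)/2$ is also a distribution, again with that mean reward. Relays in $G$ move according to $\lambda_1$, and the others according to $\lambda_0$.

The distribution $\mu$ gives mass $1/4$ each to the start, the relays, the sinks and the row states. It is uniform within the relays and within the sinks. On the row states, $u\sim\rho$ and $e$ is an independent fair sign.

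*Values.* For any $\beta'$ in the family, define

$$
f_{\beta'}=\begin{cases}
Hy\beta'(v)&\text{at the leaf }(v,y),\\
\pm H&\text{at }\oplus,\ominus,\\
0&\text{at row states},\\
\frac12\gamma H\kappa\,\mathrm E_\rho[h'\beta']&\text{at relays},\\
\frac12\gamma^2H\kappa\,\mathrm E_\rho[h'\beta']&\text{at }s_0 .
\end{cases}
$$

This is affine in $\beta'$ and bounded by $H$. For the true $\beta$ it solves the Bellman equation. At row states that is the first equation of (4). At relays it holds because $\lambda_0$ and $\lambda_1$ both have mean reward $\kappa J/2$. The other cases are immediate. So $Q=f_\beta$, and the return is $\gamma^2\kappa J/2$.

*Weights.* Put $w_\alpha(u,e)=4-\frac12\gamma C_w\,e\,\alpha(u)$ on the row states, and $w_\alpha=0$ elsewhere. Then $\|w_\alpha\|_\infty\le C_w$ and $\mathrm E_\mu w_\alpha=1$. For the true $\alpha$ and any $\beta'$, averaging over $e$ gives

$$
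L_{\rm w}(w_\alpha,f_{\beta'})=-\tfrac18\gamma^2C_wH\,\mathrm E_\rho[\alpha m\beta']+\tfrac12\gamma^2\kappa\,\mathrm E_\rho[h'\beta']=0,
$$

by the second equation of (4).

Now replace each reward $r$ by $(1+r)/2$ and each $f_{\beta'}$ by $(H+f_{\beta'})/2$. Since $\mathrm E_\mu w_\alpha=1$, the loss $L_{\rm w}(w_\alpha,\cdot)$ vanishes on constants. Claims 1 and 2 follow.

*Coverage.* The target policy visits only $s_0$, the set $G$ and the sinks. The ratio of its occupancy to $\mu$ is $4(1-\gamma)\le2$ at $s_0$ and $12\gamma(1-\gamma)\le3$ on $G$. At a sink it is at most $\frac{3/4}{1/8}=6$. This is Claim 3.

*Simulation.* Each transition involves at most one relay. Erase the names of the relays. For any fixed $G$ the erased transitions are i.i.d., and a relay moves according to $\frac13\lambda_1+\frac23\lambda_0=\lambda$. Every observed reward is a known function of the state. So only the moves from row states depend on the instance, and each of them can be produced from one observation.

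The simulator produces the erased transitions exactly and then assigns distinct, uniformly random names. The true data law, averaged over $G$, is invariant under renaming the relays. Given the erased data and the event that no name repeats, its names are therefore also distinct and uniformly random. The total variation distance is thus at most the probability of a repeat, which is at most $n^2/B=0.01$. ∎

## C Proofs of Section 6 (Lower Bound)

**Proof of Lemma 4.** Replace the sample size by a Poisson variable with mean $n$. This variable is at least $n$ with probability at least $1/2$, and total variation is nondecreasing in the sample size. So it suffices to prove the bound $1/16$ in the Poisson model.

Anchor observations have a known law, and we discard them. Each pair $(\sigma,i)$ then receives an independent Poisson number of observations, with mean $n/(4k)$.

Let $\iota=0$ for Problem A and $\iota=1$ for Problem B. Let $P_0$ be the law in which $m=\varepsilon\tau\iota$ on both sides, with $\tau$ uniform. Under either value of $\sigma^*$, the problem differs from $P_0$ on just one side, where $m=\varepsilon\tau(\iota+\zeta_j)$.

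Consider a cell on that side with $n_0$ observations $(\zeta^t,y_t)$. Relative to the uniform law, their densities under index $j$ and under $P_0$ are

$$
p_j=\mathrm E_\tau\prod_t\{1+\varepsilon\tau y_t(\iota+\zeta^t_j)\},\qquad p_0=\mathrm E_\tau\prod_t\{1+\varepsilon\tau y_t\iota\}=\mathrm E_\zeta\,p_j .
$$

Let $\Lambda_j$ be the product of $p_j/p_0$ over the $k$ cells. Under $P_0$, given the counts and the signs $y$, the variables $\Lambda_1,\dots,\Lambda_N$ are independent with mean one. The $\chi^2$-divergence of the mixture over $j$ from $P_0$ is therefore $(\mathrm E_{P_0}\Lambda_1^2-1)/N$.

By the AM–GM inequality and $\varepsilon\le1/2$,

$$
p_0\ge(1-\varepsilon^2)^{n_0/2}\ge(1+\varepsilon^2)^{-n_0}.
$$

Put $b=(1+\iota)\varepsilon^2$. Since $p_0$ is a conditional expectation of $p_1$ under the uniform law,

$$
\mathrm E_{\rm unif}(p_1-p_0)^2\le\mathrm E_{\rm unif}\,p_1^2-1=\tfrac12\{(1+b)^{n_0}+(1-b)^{n_0}\}-1 .
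$$

Average over $n_0$ and write $\xi=n\varepsilon^2/(4k)$. Using $(1+\varepsilon^2)(1+\iota)\le3$, we get

$$
\mathrm E_{P_0}(p_1/p_0)^2=1+\mathrm E_{\rm unif}\frac{(p_1-p_0)^2}{p_0}\le1+e^{\xi}(\cosh3\xi-1)\le\cosh6\xi .
$$

The last step follows from $\cosh6\xi-1=2(\cosh3\xi+1)(\cosh3\xi-1)$. The cells are independent, so

$$
\log\mathrm E_{P_0}\Lambda_1^2\le k\min\{6\xi,18\xi^2\}\le\tfrac3{4000}\log(eN).
$$

Bernoulli's inequality now gives $\chi^2\le\{(eN)^{3/4000}-1\}/N\le3e/4000<1/256$. Each of the two laws is thus within total variation $1/32$ of $P_0$. ∎

**Proof of Lemma 5.**

*The priors.* Put $X=11M$. Let $T_M$ be the Chebyshev polynomial of degree $M$, and let

$$
\tilde T(t)=T_M\Big(\frac{X^2+1-2t}{X^2-1}\Big).
$$

There are nodes $1=t_0<\dots<t_M=X^2$ with $\tilde T(t_p)=(-1)^p$. The Lagrange coefficients $\omega_p=\prod_{p'\ne p}t_{p'}/(t_{p'}-t_p)$ have sign $(-1)^p$. They satisfy $\sum_p\omega_pP(t_p)=P(0)$ for every polynomial $P$ of degree at most $M$. Taking $P=\tilde T$ gives

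$$
Z:=\sum_p|\omega_p|=\cosh\Big(M\log\frac{X+1}{X-1}\Big)\le\cosh\tfrac15 .
$$

Under $\Pi_+$, each copy independently picks $p$ with probability $|\omega_p|/Z$. It sets $x=\sqrt{t_p}$ and $\sigma^*=(-1)^p$, and draws $\tau$ uniformly. The prior $\Pi_-$ is the same with every $\sigma^*$ negated. The hypotheses of the lemma give $\varepsilon X\le1$, so these are valid instances.

Under $\Pi_+$,

$$
\mathrm E[\sigma^*]=1/Z>0.98,\qquad\mathrm E[\sigma^*x^{2j}]=0\quad\text{for }1\le j\le M. \tag{7}
$$

So a copy has $\sigma^*=-1$ with probability below $0.01$. By Markov's inequality, with probability at least $0.96$ at most a quarter of the copies do, and then $J\ge\varepsilon/32$. The case of $\Pi_-$ is symmetric.

*The distance.* Condition on the copy, the coin and the side of every observation. Their law does not depend on the instance. The copies are then independent, so the total variation is at most the sum of the distances within the copies.

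Fix a copy. For a side $\sigma$, let

$$
\Lambda_\sigma(x)=\mathrm E_\tau\prod_t(1+\varepsilon x\,\tau_{\sigma,i_t}y_t),
$$

where the product is over the non-anchor observations $(i_t,y_t)$ on that side. Let $(\sigma^*,x)$ follow $\Pi_+$. Relative to the uniform law, the densities under the two priors are $\mathrm E[\Lambda_{-\sigma^*}(x)]$ and $\mathrm E[\Lambda_{\sigma^*}(x)]$. Their difference is $\Delta_{-1}-\Delta_{1}$, where

$$
\Delta_\sigma=\mathrm E[\sigma^*\{\Lambda_\sigma(x)-1\}].
$$

Suppose side $\sigma$ has $n_0$ non-anchor observations, and let $S$ be the average of $k$ independent fair signs. Then

$$
\mathrm E_{\rm unif}[\Lambda_\sigma(x)\Lambda_\sigma(x')]=\mathrm E(1+\varepsilon^2xx'S)^{n_0}.
$$

The odd moments of $S$ vanish, so

$$
\mathrm E_{\rm unif}\Delta_\sigma^2=\sum_{j\ge1}\binom{n_0}{2j}\varepsilon^{4j}\,\mathrm E[S^{2j}]\,\big(\mathrm E[\sigma^*x^{2j}]\big)^2 .
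$$

By (7), only the terms with $j>M$ remain. Comparison with Gaussian moments gives $\mathrm ES^{2j}\le(2j)!/(2^jj!\,k^j)$. Also $n_0\sim\mathrm{Bin}(n,1/(4d))$, so $\mathrm E\binom{n_0}{2j}\le(n/4d)^{2j}/(2j)!$. Averaging over $n_0$,

$$
\mathrm E\Delta_\sigma^2\le\sum_{j>M}\frac{A^j}{j!},\qquad A=\frac{(n\varepsilon^2X^2)^2}{32d^2k}\le\frac M{32}.
$$

Each term is at most $(eA/j)^j\le4^{-j}$, so the sum is at most $4^{-M}$. One copy therefore contributes at most $\frac12\mathrm E|\Delta_{-1}-\Delta_1|\le2^{-M}$. The total is at most $d\,2^{-M}\le1/8$. ∎

**Proof of Theorem 3.** Write the condition on $\varepsilon$ in Lemma 4 or Lemma 5 as $n\varepsilon^2\le\Gamma_0$, and choose

$$
\varepsilon=\min\{1/\kappa,\sqrt{\Gamma_0/n}\}.
$$

Since $\kappa\ge4$, we have $\varepsilon\le1/4$. Lemma 2 applies to the problem and to its transpose.

We obtain two priors on MDPs whose data laws are within total variation $1/8+0.02$. With probability at least $0.96$, the quantity $R-\frac12$ is at least $\kappa\varepsilon/512$ under the first prior and at most $-\kappa\varepsilon/512$ under the second.

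Suppose an estimator had error below $\kappa\varepsilon/512$ with probability at least $3/4$ on every instance. Comparing it with $1/2$ would give a test whose two error probabilities sum to at most $2(0.25+0.04)=0.58$. That sum must be at least $1-0.145$, a contradiction. Hence

$$
\mathcal E_n\ge\kappa\varepsilon/512\gtrsim\min\{1,C_wH\sqrt{\Gamma_0/n}\},
$$

provided the classes have the allowed sizes. It remains to choose the parameters. The affine maps of Lemma 2 increase each dimension by at most one and do not increase cardinalities.

- **Problem A.** The functions $\alpha$ lie in $N$ spaces of dimension $2k+1$, one for each $j$, and there are two functions $\beta$. Take $N=N_W$ and $k=\lfloor d_W/4\rfloor$. Then $\Gamma_0\gtrsim\log N_W+\sqrt{d_W\log N_W}$.
- **Problem B.** The functions $\alpha$ lie in one space of dimension $2k+1$. There are $2N$ functions $\beta$, two for each $j$. Take $N=N_F$ and the same $k$. Then $\Gamma_0\gtrsim\log N_F+\sqrt{d_W\log N_F}$.
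- **Problem C with $d$ copies.** The functions $\alpha$ and $\beta$ lie in single spaces, of dimensions $d(2k+1)$ and $2d$. If $d_W\ge d_F$, take $d=\lfloor d_F/4\rfloor$ and $k=\lfloor d_W/(4d)\rfloor$. Then $d\sqrt k\ge\sqrt{d_Wd_F}/8$, $M\le3\log d_F$ and $d\sqrt{kM}\le D\log D\le n$. So $\Gamma_0\gtrsim\sqrt{d_Wd_F}/\log^{3/2}d_F$.

The transposes give the same bounds with $W$ and $F$ exchanged. The largest of these values of $\Gamma_0$ is $\gtrsim\Gamma$, which proves the first claim.

For two finite classes, use Problem A with $k=1$ and $N=\lfloor N_W/4\rfloor$. It has at most $N_W$ weights and two value functions, and gives $\Gamma_0\gtrsim\log N_W$. Its transpose, with $N=\lfloor N_F/4\rfloor$, gives $\Gamma_0\gtrsim\log N_F$ with two weights.

For a linear weight class and a finite value class, use Problem B with $k=\lfloor d_W/4\rfloor$ and $N=\lfloor N_F/2\rfloor$. Its transpose covers the remaining row. A class that lies in one subspace may be enlarged to all suitably bounded functions in its span. This preserves Assumption 1, because $L_{\rm w}(w^*,\cdot)$ is linear.

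In every case $\mu$ is fixed and the true density ratio is at most $6$, by Lemma 2. ∎
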